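# MONOTONE MAPPINGS, UNIFORMLY NEARLY OPTIMAL POLICIES, AND THE DOMINATING NUMBER

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when Bertsekas's abstract dynamic programming model, under the uniform decrease assumption, has a Markov policy that is within $\varepsilon$ of the optimum from all initial states at once. We assume that the underlying mapping is nonexpansive and continuous along decreasing sequences, and that the optimal value function lies within a constant of the terminal function. Such a policy then exists whenever the number of states is less than the dominating number $\mathfrak d$, and in particular whenever it is countable. No linearity or convexity is needed, so the result covers stochastic games in which stationary policies fail. For concave mappings the policy can be taken stationary, which extends a theorem of Ornstein. A converse construction shows, for each $n=1,2,\cdots$, that all problems of our class with at most $\aleph_n$ states have such policies if and only if $\aleph_n<\mathfrak d$. We also show that Ornstein's theorem for $\aleph_1$ states is independent of the usual axioms of set theory.

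## 1. Introduction.

A dynamic programming (D.P.) problem is a family of optimization problems, one for each initial state, and one would like a single policy to serve for all of them. A policy $\pi=\{\mu_0,\mu_1,\cdots\}$, which applies the control $\mu_k(x)$ in state $x$ at stage $k$, is called *$\varepsilon$-optimal* if its value $J_\pi$ exceeds the optimal value $J^*$ by at most $\varepsilon$ at every state.

To fix ideas consider the total cost problem defined by the mapping

$$H(x,u,J)=\underset{w}{E}\{g(x,u,w)+J[f(x,u,w)]\mid x,u\},\tag{1}$$

where $x$ ranges over an arbitrary set $S$ and $w$ over a countable set. When $g\geq0$ one obtains an $\varepsilon$-optimal policy by minimizing $H(x,u,J^*)$ at each stage, with errors that sum to $\varepsilon$. Bertsekas [1, Prop. 4] proved the corresponding existence result for abstract monotone mappings, under a uniform increase assumption and two continuity conditions. The state space is unrestricted. The case $g\leq0$ corresponds to his uniform decrease assumption. For this case [1] contains no analogous result, and the recipe above fails.

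*Example.* Let $S=\{1,2,\cdots\}$. In state $x$ we may move to $x+1$ at no cost, or stop at cost $-1+1/x$. Then $J^*(x)=-1$ for all $x$. Moving always attains the minimum in Bellman's equation, yet the policy that always moves has value $0$.

A good policy must therefore accept a small loss at some stage in order to make progress. It must do so without knowing the initial state, and the losses must not accumulate. The question we address is for which state spaces this can always be arranged.

For abstract mappings the existence result known to us requires a finite state space [2, Chap. 5]. More is known for the mapping (1) with $g\leq0$, which is Blackwell's positive model [4]. Ornstein [12] proved that if $S$ is countable and $J^*$ is finite, then some stationary policy satisfies $J_\mu\leq(1-\varepsilon)J^*$. He also showed that this can fail for uncountable $S$. Markov policies for countable models were studied by Hill [7] and van der Wal [14], and deterministic problems with arbitrary state spaces by Bertsekas and Shreve [3]. A survey is given in [6].

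Nonlinear mappings arise in stochastic games. In countable reachability games with finite action sets, stationary strategies are adequate for each fixed initial state (Secchi [13]), but not for all initial states at once (Nowak and Raghavan [11]). Kiefer, Mayr, Shirmohammadi, and Totzke [10] recovered uniformity with one bit of memory, updated according to the history of play. Such a strategy is not a policy in the sense of [1].

We show that the answer is governed by the dominating number $\mathfrak d$, an uncountable cardinal no larger than the continuum. Assume that the mapping is nonexpansive and continuous along decreasing sequences, and that $J^*$ lies within a constant of the terminal function. If $S$ has fewer than $\mathfrak d$ elements, then $\varepsilon$-optimal policies exist (Proposition 1). This appears to be new even for countable $S$, where it shows that a clock can replace the bit of memory in [10]. None of the three assumptions can be dropped. If the mapping is also concave, the policy can be taken stationary (Proposition 2), and Ornstein's theorem follows for all state spaces with fewer than $\mathfrak d$ elements.

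In the other direction, we construct a counterexample with at most $\kappa$ states for every $\kappa\geq\mathfrak d$ having a certain covering property (Proposition 3). This decides the question for each of the cardinalities $\aleph_1,\aleph_2,\cdots$ in terms of $\mathfrak d$, and yields the independence result (Proposition 4). It also shows that the smallest counterexample has exactly $\mathfrak d$ states under any one of three set-theoretic hypotheses. We do not prove this last equality unconditionally.

## 2. Notation and assumptions.

We work in ZFC, the usual set theory with the axiom of choice. Items 1–3 below follow [1].

1. The *state space* $S$ and the *control space* $C$ are nonempty sets, and $U(x)\subset C$ is the nonempty set of controls allowed at $x$. The functions $\mu:S\to C$ with $\mu(x)\in U(x)$ for all $x$ form the set $M$. A *policy* is a sequence $\pi=\{\mu_0,\mu_1,\cdots\}$ in $M$. It is *stationary* if all its terms are equal.

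2. $F$ is the set of functions $J:S\to[-\infty,\infty]$, and $e$ is the function identically equal to $1$. Inequalities, limits, maxima, and minima of functions are pointwise. We set $0\cdot(-\infty)=0$.

3. A mapping $H:S\times C\times F\to[-\infty,\infty]$ is given, and
$$T_\mu(J)(x)=H[x,\mu(x),J],\qquad T(J)(x)=\inf_{u\in U(x)}H(x,u,J).$$
Products and powers of these mappings denote compositions.

4. $\Sigma$ is the set of finite sequences of positive integers, including the empty sequence. For $s\in\Sigma$ we write $(s,n)$ for $s$ followed by $n$.

5. $|S|$ is the cardinality of $S$, and $\mathfrak c$ is the cardinality of the real line. A family of sequences of nonnegative integers is *dominating* if every such sequence is, from some index on, majorized by a member of the family. The *dominating number* $\mathfrak d$ is the least cardinality of a dominating family.

It is known that $\aleph_1\leq\mathfrak d\leq\mathfrak c$ and that $\mathfrak d$ has uncountable cofinality. If ZFC is consistent, then each of the statements $\aleph_1=\mathfrak c$ and $\aleph_1<\mathfrak d$ is consistent with it (see [5], [9]).

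Every mapping considered below satisfies the following condition.

*Monotonicity assumption.* If $J\leq J'$, then $H(x,u,J)\leq H(x,u,J')$ for all $x\in S$, $u\in U(x)$.

## 3. Problem formulation.

Fix a real-valued *terminal function* $\bar J$ on $S$ and define

$$J_\pi=\lim_{N\to\infty}(T_{\mu_0}\cdots T_{\mu_{N-1}})(\bar J),\qquad J^*=\inf_\pi J_\pi.\tag{2}$$

For $\pi=\{\mu,\mu,\cdots\}$ we write $J_\mu$ in place of $J_\pi$. We seek policies with $J_\pi\leq J^*+\varepsilon e$.

In the following assumptions, $x\in S$ and $u\in U(x)$ are arbitrary. The first three are those of [1].

*Assumption D* (Uniform decrease). $H(x,u,\bar J)\leq\bar J(x)$.

*Assumption D.1.* If $\bar J\geq J_0\geq J_1\geq\cdots$, then $\lim_kH(x,u,J_k)=H(x,u,\lim_kJ_k)$.

*Assumption D.2.* There is a scalar $\alpha>0$ such that $H(x,u,J)-\alpha r\leq H(x,u,J-re)$ for all $r>0$ and $J\leq\bar J$.

*Assumption D.3.* There is a scalar $b>0$ such that $\bar J\leq J^*+be$.

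Under D the sequence in (2) is nonincreasing, so its limit exists. Only arguments $J\leq\bar J$ ever occur, and in examples we specify $H$ only for these. One may put $H(x,u,J)=H(x,u,\min\{J,\bar J\})$ for the others.

We use the following results of [1, Props. 6 and 9, Cor. 6.2], which hold under D and D.1:

$$J^*=T(J^*),\qquad J_\mu=T_\mu(J_\mu),\qquad J^*=\lim_{N\to\infty}T^N(\bar J),\tag{3}$$

$$J\leq\bar J,\quad J\leq T(J)\quad\Rightarrow\quad J\leq J^*,\tag{4}$$

$$J\leq\bar J,\quad J\leq T_\mu(J)\quad\Rightarrow\quad J\leq J_\mu.\tag{5}$$

By D and (3), $T$ and all $T_\mu$ map the set

$$F_0=\{J\in F\mid J^*\leq J\leq\bar J\}$$

into itself. Under D.3 the functions in $F_0$ are real valued.

Suppose that D.2 holds with $\alpha=1$, which is what we mean by *nonexpansive*. If $J,J'\in F_0$, $r\geq0$, and $J\leq J'+re$, then $H(x,u,J)-r\leq H(x,u,J-re)\leq H(x,u,J')$. Hence, for every finite composition $V$ of the mappings $T$ and $T_\mu$,

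$$J,J'\in F_0,\quad r\geq0,\quad J\leq J'+re\quad\Rightarrow\quad V(J)\leq V(J')+re.\tag{6}$$

One further assumption is needed only for stationary policies.

*Assumption D.4* (Concavity). For all $J,J'\in F_0$ and $\theta\in[0,1]$,
$$H[x,u,\theta J+(1-\theta)J']\geq\theta H(x,u,J)+(1-\theta)H(x,u,J').$$

Here are some problems covered by these assumptions.

1. *Stochastic control with nonpositive costs.* Let $\bar J=0$ and

$$H(x,u,J)=c(x,u)+\sum_yq(y\mid x,u)J(y),\tag{7}$$

where $c\leq0$, and $q(\cdot\mid x,u)$ is nonnegative with countable support. This includes (1) with $g\leq0$, with or without a discount factor. Assumptions D, D.1, and D.4 hold. If $\sum_yq(y\mid x,u)\leq1$ for all $x,u$, then D.2 holds with $\alpha=1$.

2. *Exponential cost.* Let $\bar J=e$ and $H(x,u,J)=E_w\{J[f(x,u,w)]\exp g(x,u,w)\mid x,u\}$, with $g\leq0$ and countably many values of $w$. All five assumptions hold with $\alpha=b=1$.

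3. *Minimax control.* Let $\bar J=0$ and

$$H(x,u,J)=\max_{w\in W(x,u)}\{g(x,u,w)+\beta(x,u,w)J[f(x,u,w)]\},\tag{8}$$

where $g\leq0$, $0\leq\beta\leq1$, and the sets $W(x,u)$ are finite. Then D, D.1, and D.2 hold with $\alpha=1$.

4. *Stochastic games.* At state $x$ the controller and an opponent simultaneously choose actions $a$ and $w$ from finite sets depending on $x$. The controller pays a real amount $g(x,a,w)\leq0$, and the next state has a countably supported distribution $p(\cdot\mid x,a,w)$. Let $U(x)$ consist of the controller's mixed actions, let $\bar J=0$, and put

$$H(x,u,J)=\max_w\sum_au(a)\Big[g(x,a,w)+\sum_yp(y\mid x,a,w)J(y)\Big].\tag{9}$$

Again D, D.1, and D.2 hold with $\alpha=1$. In a reachability game the only nonzero cost is $-1$, paid once on reaching a target, so D.3 holds as well.

## 4. Results for state spaces with fewer than $\mathfrak d$ elements.

The size of $S$ enters only through the following lemma. It is a standard fact, a combinatorial form of an argument going back to Hurewicz [8], and we include the proof.

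LEMMA 1. *Let $|S|<\mathfrak d$, and for each $x\in S$ let $h_x$ map $\Sigma$ into the positive integers. Then there are positive integers $n_1,n_2,\cdots$ such that, for every $x\in S$,*

$$n_{i+1}\geq h_x(n_1,\cdots,n_i)\tag{10}$$

*for infinitely many $i$.*

*Proof.* Let $p_x(m)$ be the largest of $m$ and the finitely many numbers $h_x(s)$ for which $s$ is strictly increasing with entries at most $m$. Then $p_x$ is nondecreasing and $p_x(m)\geq m$. Write $p_x^i$ for its $i$th iterate.

The sequences $\{p_x^i(i)\}$, $x\in S$, do not form a dominating family. Hence some sequence $\{n_i\}$ is not eventually majorized by any of them. By enlarging it we may assume that it is positive and strictly increasing.

Suppose that for some $x$, (10) fails for all $i\geq i_0\geq1$. Then $n_{i+1}\leq p_x(n_i)$ for these $i$, and therefore
$$n_i\leq p_x^{\,i-i_0}(n_{i_0})\leq p_x^i(i)\qquad\forall i\geq\max\{i_0,n_{i_0}\}.$$
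This contradicts the choice of $\{n_i\}$. Q.E.D.

When $S=\{x_0,x_1,\cdots\}$ is countable one can simply take $n_{i+1}=\max_{m\leq i}h_{x_m}(n_1,\cdots,n_i)$.

**Existence of $\varepsilon$-optimal policies.** We string together solutions of finite horizon problems, a familiar device in the construction of Markov strategies (cf. [7], [14]). The essential choice is their terminal function, which will be $\min\{\bar J,J^*+\eta e\}$ with $\eta$ small. With this choice a block of stages that is too short for a given initial state does almost no harm. A block that is long enough raises by $\eta$ the terminal error that can be tolerated at that state. A fixed number of long blocks then suffices, wherever they occur.

PROPOSITION 1. *Let* D, D.1, D.2 *with $\alpha=1$, and* D.3 *hold, and let $|S|<\mathfrak d$. Then for every $\varepsilon>0$ there is a policy $\pi$ such that*
$$J_\pi\leq J^*+\varepsilon e.$$

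*Proof.* Put $\eta=\varepsilon/2$ and $\delta_i=2^{-i-2}\varepsilon$ for $i\geq1$, so that $\eta+2\sum_i\delta_i=\varepsilon$. Choose a positive integer $K$ with $K\eta\geq b$, and define
$$G_j=\min\{\bar J,\;J^*+j\eta e\},\qquad j=0,1,\cdots,K.$$
These functions belong to $F_0$, with $G_0=J^*$ and $G_K=\bar J$.

By (3) and (6) we have $T(G_1)\leq J^*+\eta e$. Also $T(G_1)\leq\bar J$, so $T(G_1)\leq G_1$ and the sequence $\{T^N(G_1)\}$ is nonincreasing. Its limit is $J^*$, since $J^*\leq T^N(G_1)\leq T^N(\bar J)$. For $1\leq j\leq K$, the functions
$$G_j^N=\min\{\bar J,\;T^N(G_1)+(j-1)\eta e\}$$
therefore belong to $F_0$ and satisfy

$$G_j\geq G_j^1\geq G_j^2\geq\cdots,\qquad\lim_{N\to\infty}G_j^N=G_{j-1}.\tag{11}$$

For each pair $i,N\geq1$ fix a block $\nu_0,\cdots,\nu_{N-1}\in M$ such that
$$T_{\nu_k}[T^{N-k-1}(G_1)]\leq T^{N-k}(G_1)+(\delta_i/N)e,\qquad k=0,\cdots,N-1.$$
This is possible because the functions $T^{N-k}(G_1)$ are real valued. Write $W_{i,N}=T_{\nu_0}\cdots T_{\nu_{N-1}}$. Repeated use of (6) gives $W_{i,N}(G_1)\leq T^N(G_1)+\delta_ie$. Since $G_j\leq G_1+(j-1)\eta e$, a further use gives
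$$W_{i,N}(G_j)\leq T^N(G_1)+(j-1)\eta e+\delta_ie.$$
Together with $W_{i,N}(G_j)\leq\bar J$, this yields

$$W_{i,N}(G_j)\leq G_j^N+\delta_ie,\qquad j=1,\cdots,K.\tag{12}$$

For $s=(n_1,\cdots,n_i)\in\Sigma$ let $V_s=W_{1,n_1}\cdots W_{i,n_i}$, the identity if $s$ is empty. From (6) and (12),

$$V_{(s,N)}(G_j)\leq V_s(G_j^N)+\delta_{i+1}e.\tag{13}$$

We draw two conclusions from (13). First, by (11), for every $N$,

$$V_{(s,N)}(G_j)\leq V_s(G_j)+\delta_{i+1}e,\qquad j=1,\cdots,K.\tag{14}$$

Second, applying D.1 to each of the finitely many factors $T_\nu$ of $V_s$, we see from (11) that $V_s(G_j^N)$ decreases to the real-valued function $V_s(G_{j-1})$. So for each $x$ there is a positive integer $h_x(s)$ such that, for all $N\geq h_x(s)$,

$$V_{(s,N)}(G_j)(x)\leq V_s(G_{j-1})(x)+2\delta_{i+1},\qquad j=1,\cdots,K.\tag{15}$$

Take $n_1,n_2,\cdots$ from Lemma 1. Let $\pi$ consist of the blocks defining $W_{1,n_1},W_{2,n_2},\cdots$, in this order, and put $V_i=V_{(n_1,\cdots,n_i)}$.

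Fix $x\in S$. Set $j_0=1$. Let $j_{i+1}=j_i+1$ if (10) holds and $j_i<K$, and let $j_{i+1}=j_i$ otherwise. Using (15) in the first case and (14) in the second, we obtain by induction
$$V_i(G_{j_i})(x)\leq G_1(x)+2(\delta_1+\cdots+\delta_i)\leq J^*(x)+\varepsilon.$$
Since (10) holds infinitely often, $j_i=K$ for some $i$. For this $i$,
$$J_\pi(x)\leq V_i(\bar J)(x)=V_i(G_K)(x)\leq J^*(x)+\varepsilon.$$
As $x$ is arbitrary, the result follows. Q.E.D.

COROLLARY 1.1. *In the stochastic game* (9), *let $J^*$ be bounded and $|S|<\mathfrak d$. Then $J^*$ is the value of the game. For each $\varepsilon>0$ the controller has a randomized Markov strategy whose expected total cost is at most $J^*(x)+\varepsilon$, from every initial state $x$ and against every strategy of the opponent.*

*Proof.* By backward induction, the expected $N$-stage cost of a policy $\pi$ against any strategy of the opponent is at most $(T_{\mu_0}\cdots T_{\mu_{N-1}})(0)(x)$. Its expected total cost is thus at most $J_\pi(x)$, and Proposition 1 gives the required strategy.

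By $J^*=T(J^*)$ and the minimax theorem, the opponent has a stationary strategy under which the expectation of the $N$-stage cost plus $J^*(x_N)$ is at least $J^*(x)$, whatever the controller does. Since $J^*\leq0$, the expected total cost is then at least $J^*(x)$. Q.E.D.

The corollary applies in particular to every countable reachability game with finite action sets.

The next three counterexamples show that Proposition 1 needs $\alpha=1$, D.3, and D.1, even for countable $S$. In each of them $\bar J=0$, $U(x)=\{0,1\}$, and D holds.

*Counterexample* 1. Fix any $\alpha>1$. Let the states be the pairs $(n,d)$ of nonnegative integers, and put
$$H[(n,0),0,J]=J(n+1,0),\qquad H[(n,0),1,J]=\alpha^{-n}-1,$$
$$H[(n,d),u,J]=\min\{0,\;\alpha[J(n,d-1)+1]-1\},\qquad d\geq1.$$
Then $J^*=-e$, and D.1–D.4 hold with this $\alpha$. If $\mu_n(n,0)=0$ for all $n$, then $J_\pi(0,0)=0$. If $\mu_n(n,0)=1$ for some $n$, then $J_\pi(n,n)=0$. Thus no policy is $\varepsilon$-optimal for $\varepsilon<1$.

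*Counterexample* 2. On the same state space put
$$H[(n,0),0,J]=\max\{-(n+1)!,\;J(n+1,0)\},\qquad H[(n,0),1,J]=-n!,$$
and $H[(n,d),u,J]=J(n,d-1)$ for $d\geq1$. Here D.1 and D.2 with $\alpha=1$ hold, and $J^*(n,d)=-(n+1)!$ is finite but unbounded. If $\mu_n(n,0)=1$, then $J_\pi(n,n)=-n!$. If $\mu_m(m,0)=0$ for all $m\geq n$, then $J_\pi(n,n)=0$. Hence every policy satisfies $J_\pi(n,n)\geq J^*(n,n)/(n+1)$ for infinitely many $n$. No policy even attains a fixed positive fraction of the optimal value at all states.

*Counterexample* 3. Let the states be a point $z$ and the integer pairs $(n,d)$ with $n\geq1$, $-n\leq d\leq1$. Put
$$H(z,u,J)=\sup_nJ(n,0),\qquad H[(n,0),1,J]=-1,\qquad H[(n,-n),u,J]=-2,$$
and $H[(n,d),u,J]=J(n,d-1)$ in all remaining cases. Here D.2 with $\alpha=1$ and D.3 hold, and (2) gives $J^*(n,1)=-2$ and $J^*(z)=-1$. If $\varepsilon<1$, a policy that is within $\varepsilon$ of the optimum at every $(n,1)$ must have $\mu_1(n,0)=0$ for all $n$. But then $J_\pi(z)=0$.

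**Existence of $\varepsilon$-optimal stationary policies.** The policy in Proposition 1 cannot in general be made stationary, as the countable game of Nowak and Raghavan shows [11], [10, Thm. 4]. We now prove that it can under D.4. The plan of fixing the control on successively larger sets of states is Ornstein's [12]. The first lemma plays the part of approximation by discounted problems.

LEMMA 2. *Let* D, D.1, D.2 *with $\alpha=1$, and* D.3 *hold. For each positive integer $n$ there is $\psi\in M$ such that*
$$J_\psi\leq T^k(\bar J)+(k/n)e\qquad\forall k=0,1,\cdots.$$

*Proof.* Let $\delta=1/n$ and $\hat J=\min_{k\geq0}[T^k(\bar J)+k\delta e]$. By D.3 the minimum is attained at each state, and $\hat J\in F_0$. Choose $\psi$ with $T_\psi(\hat J)\leq T(\hat J)+(\delta/2)e$.

If $\hat J(x)<\bar J(x)$, the minimum at $x$ is attained at some $k\geq1$. Since $\hat J\leq T^{k-1}(\bar J)+(k-1)\delta e$, relation (6) gives $T(\hat J)(x)\leq\hat J(x)-\delta$. Thus

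$$T_\psi(\hat J)(x)\leq\hat J(x)-\delta/2\qquad\text{if }\hat J(x)<\bar J(x).\tag{16}$$

Let $r=\sup_x[J_\psi(x)-\hat J(x)]$, which is at most $b$, and suppose $r>0$. By (3) and (6), $J_\psi\leq T_\psi(\hat J)+re$. Hence $J_\psi(x)-\hat J(x)\leq r-\delta/2$ at the states covered by (16). At all other states $J_\psi(x)\leq\bar J(x)=\hat J(x)$. So $r\leq\max\{0,r-\delta/2\}$, a contradiction. Q.E.D.

If D.2 holds with $\alpha<1$, then $T^k(\bar J)\leq J^*+\alpha^kbe$. In that case Lemma 2 already gives $\varepsilon$-optimal stationary policies on every state space, as expected for a contraction. In view of Counterexample 1, the dependence on $\mathfrak d$ is peculiar to $\alpha=1$.

LEMMA 3. *Let* D, D.1, D.2 *with $\alpha=1$,* D.3, *and* D.4 *hold. Given $\psi\in M$ and $0<\gamma\leq b$, put*
$$A=\{x\mid J_\psi(x)\leq J^*(x)+\gamma\}.$$

(a) *If $U(x)$ is replaced by $\{\psi(x)\}$ for all $x\in A$, the new optimal value function $J'$ satisfies $J'\leq J^*+\gamma e$.*

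(b) *If $\mu\in M$ agrees with $\psi$ on $A$, then $J_\mu-J^*\leq(b/\gamma)(J_\psi-J^*)$.*

*Proof.* (a) Let $Z=\max\{J'-\gamma e,\,J^*\}\in F_0$. Where $Z(x)=J^*(x)$ we have $Z(x)=T(J^*)(x)\leq T(Z)(x)$. Where $Z(x)>J^*(x)$ we have $J_\psi(x)\geq J'(x)>J^*(x)+\gamma$, so $x\notin A$. At such a state, Bellman's equation for the new problem and (6) give
$$Z(x)=J'(x)-\gamma=T(J')(x)-\gamma\leq T(Z)(x).$$
Thus $Z\leq T(Z)$, and (4) yields $Z\leq J^*$.

(b) Let $\theta=\gamma/b$, $Y=\theta J_\mu+(1-\theta)J^*$, and $Z=\max\{Y,J_\psi\}\in F_0$. By D.3, $Y\leq J^*+\gamma e$. Where $Z(x)=J_\psi(x)$ we have $Z(x)=T_\psi(J_\psi)(x)\leq T_\psi(Z)(x)$. Where $Z(x)>J_\psi(x)$ we have $J_\psi(x)<Y(x)$, so $x\in A$ and $\mu(x)=\psi(x)$. At such a state, D.4 and (3) give
$$T_\psi(Z)(x)\geq T_\mu(Y)(x)\geq\theta T_\mu(J_\mu)(x)+(1-\theta)T_\mu(J^*)(x)\geq Y(x)=Z(x).$$
By (5), $Z\leq J_\psi$. Hence $\theta(J_\mu-J^*)=Y-J^*\leq J_\psi-J^*$. Q.E.D.

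PROPOSITION 2. *Let* D, D.1, D.2 *with $\alpha=1$,* D.3, *and* D.4 *hold, and let $|S|<\mathfrak d$. Then for every $\varepsilon>0$ there is $\mu\in M$ such that $J_\mu\leq J^*+\varepsilon e$.*

*Proof.* We may assume $\varepsilon\leq b$. Put $\gamma_i=2^{-i}\varepsilon$ for $i\geq1$. Shrinking the control constraint sets preserves all the assumptions, with the same $b$.

We define constraint sets $U_s(x)$ for $s\in\Sigma$, and denote by $T_s$ and $J_s^*$ the corresponding D.P. mapping and optimal value function. For the empty sequence take $U_s=U$. Given $s$ of length $i$ and an integer $n\geq1$, let $\psi_{s,n}$ be supplied by Lemma 2 for the constraints $U_s$. Obtain $U_{(s,n)}$ from $U_s$ as in Lemma 3(a), with $\psi=\psi_{s,n}$ and $\gamma=\gamma_{i+1}$. By induction,

$$J_s^*\leq J^*+(\gamma_1+\cdots+\gamma_i)e.\tag{17}$$

Given $x$ and $s$ of length $i$, use (3) to choose $k$ with $T_s^k(\bar J)(x)\leq J_s^*(x)+\gamma_{i+1}^2/(2b)$. Then choose a positive integer $h_x(s)$ with $k/h_x(s)\leq\gamma_{i+1}^2/(2b)$. For $n\geq h_x(s)$, Lemma 2 gives
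$$J_{\psi_{s,n}}(x)\leq J_s^*(x)+\gamma_{i+1}^2/b.$$
By Lemma 3(b) and (17), every $\mu$ that obeys the constraints $U_{(s,n)}$ then satisfies

$$J_\mu(x)\leq J_s^*(x)+\gamma_{i+1}\leq J^*(x)+\varepsilon.\tag{18}$$

Take $n_1,n_2,\cdots$ from Lemma 1. For each state $y$ the sets $U_{(n_1,\cdots,n_i)}(y)$ decrease with $i$, and each is either $U(y)$ or a single point. Their intersection is therefore nonempty. Choose $\mu(y)$ in it. For every $x$ some $i$ satisfies (10), so (18) holds at every $x$. Q.E.D.

For linear mappings a change of scale removes the restrictions on $\alpha$ and on the size of $J^*$. For countable $S$ the following is Ornstein's theorem.

COROLLARY 2.1. *In the stochastic control problem* (7), *let $J^*$ be real valued and $|S|<\mathfrak d$. Then for every $\varepsilon\in(0,1)$ there is $\mu\in M$ such that $J_\mu\leq(1-\varepsilon)J^*$.*

*Proof.* Let $v=-J^*$ and $S_+=\{x\mid v(x)>0\}$. We may assume that $S_+$ is nonempty. On $S_+$ define
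$$\tilde H(x,u,J)=\frac1{v(x)}\Big[c(x,u)+\sum_{y\in S_+}q(y\mid x,u)v(y)J(y)\Big].$$
The inequality $J^*(x)\leq H(x,u,J^*)$ implies $\sum_yq(y\mid x,u)v(y)\leq v(x)$. Hence $\tilde H$, with terminal function $0$, satisfies D, D.1, D.4, and D.2 with $\alpha=1$.

The functions $(T_{\mu_0}\cdots T_{\mu_k})(0)$ vanish outside $S_+$. By induction they equal $v$ times the corresponding functions for $\tilde H$ on $S_+$. So the value of $\pi$ in the new problem is $J_\pi/v$, and the optimal value is $-e$. Now apply Proposition 2, and define $\mu$ arbitrarily outside $S_+$. Q.E.D.

## 5. Results for larger state spaces.

Say that an uncountable cardinal $\kappa$ has the *covering property* if every set $X$ with $|X|\leq\kappa$ has a family of at most $\kappa$ countable subsets such that each countable subset of $X$ lies in a member of the family.

The cardinal $\mathfrak c$ has this property because $\mathfrak c^{\aleph_0}=\mathfrak c$. For $\aleph_1$ one takes the proper initial segments of the first uncountable ordinal $\omega_1$. It follows for $\aleph_2,\aleph_3,\cdots$ by induction, since a countable subset of $\omega_{n+1}$ lies in a proper initial segment, which has cardinality at most $\aleph_n$.

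**Problems without $\varepsilon$-optimal policies.** We build the state space in $\omega_1$ rounds, attaching new states to sequences of old ones. This idea comes from Ornstein's counterexample for stationary policies [12]. As we recall, related examples for Markov policies were considered by Feinberg and Sonin (see [6]), and we claim no novelty for the mere failure on some large state space. What matters here is the number of states. Using all sequences would produce $\mathfrak c$ of them. By letting an opponent choose from a finite set, we need only a dominating family of sequences.

PROPOSITION 3. *Let $\kappa\geq\mathfrak d$ have the covering property. There is a minimax problem* (8) *with two controls and $|S|\leq\kappa$ such that*

$$J^*=-e,\qquad\sup_{x\in S}J_\pi(x)=0\quad\text{for every policy }\pi.\tag{19}$$

*If $\kappa=\mathfrak c$, each set $W(x,u)$ can be taken to be a single point.*

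*Proof.* The state space will consist of a distinguished point $z$ and of certain sequences
$$x=\big((\beta_0,Y_0),(\beta_1,Y_1),\cdots\big).$$
Each $Y_n$ is a nonempty finite set of previously constructed states, each $\beta_n$ has the form $1-1/m$ with $m$ a positive integer, and $\beta_n\to1$. Let $\sigma x$ be $x$ with its first term deleted, and let $\tau x$ be $x$ with the term $(0,\{z\})$ placed in front. Take $\bar J=0$, $U(x)=\{0,1\}$, and

$$H(z,u,J)=-1,\qquad H(x,0,J)=J(\sigma x),\qquad H(x,1,J)=\beta_0\max_{y\in Y_0}J(y).\tag{20}$$

This mapping is of the form (8).

Fix a family $\mathcal D$ of $\mathfrak d$ strictly increasing sequences of nonnegative integers such that every sequence of nonnegative integers is majorized at *all* indices by a member of $\mathcal D$. To obtain it, enlarge the members of a dominating family so that they increase strictly, and add all positive integer constants to each. For $\varphi\in\mathcal D$ let $m_\varphi(n)$ be the least $m\geq1$ with $\varphi(m)\geq n$. Then $m_\varphi(n)\to\infty$.

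We define increasing sets $S_\xi$, $\xi<\omega_1$, of cardinality at most $\kappa$. Put $S_0=\{z\}$, and take unions at limit ordinals. Given $S_\xi$, choose a family of nonempty countable subsets of it as in the covering property. Fix an enumeration $Q=\{q_0,q_1,\cdots\}$ of each, with repetitions allowed. For each such $Q$ and each $\varphi\in\mathcal D$ form the sequence with terms

$$\beta_n=1-1/m_\varphi(n),\qquad Y_n=\{q_0,\cdots,q_{\varphi(n)}\}.\tag{21}$$

Obtain $S_{\xi+1}$ by adjoining to $S_\xi$ these sequences and all their images under finite compositions of $\sigma$ and $\tau$. At most $\kappa$ states are added. Let $S=\bigcup_{\xi<\omega_1}S_\xi$. Then $|S|\leq\kappa$, and $S\setminus\{z\}$ is closed under $\sigma$ and $\tau$.

The set $S$ has the following property.

(P) *Given states $y_0,y_1,\cdots$ and positive numbers $c_n\to1$, there is a state $x=((\beta_n,Y_n))$ with $y_n\in Y_n$ and $\beta_n<c_n$ for all $n$.*

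Indeed, all the $y_n$ lie in a single $S_\xi$, and hence in a single $Q$. Write $y_n=q_{k(n)}$. For $m\geq1$ choose $l(m)$ such that $c_n>1-1/(m+1)$ whenever $n>l(m)$. Take $\varphi\in\mathcal D$ majorizing both $k$ and $l$, and define $x$ by (21). Then $y_n\in Y_n$. If $m_\varphi(n)=1$, we have $\beta_n=0<c_n$. If $m_\varphi(n)=m+1\geq2$, we have $n>\varphi(m)\geq l(m)$, and again $\beta_n<c_n$. This proves (P).

Next we compute $J^*$. From (20), $J^*\geq-e$ and $J^*(z)=-1$. Suppose that $J^*=-1$ on $S_\xi$, and let $x\in S_{\xi+1}\setminus S_\xi$. All the sets $Y_n$ of $x$ lie in $S_\xi$, so Bellman's equation gives
$$J^*(x)\leq J^*(\sigma^nx)\leq-\beta_n\qquad\forall n.$$
Hence $J^*(x)=-1$. By transfinite induction, $J^*=-e$.

Now let $\pi=\{\mu_0,\mu_1,\cdots\}$ be any policy. Put
$$\pi_n=\{\mu_n,\mu_{n+1},\cdots\},\qquad p_n=-J_{\pi_n},\qquad P_n=\inf_{x\in S}p_n(x).$$
By D.1, $J_{\pi_n}=T_{\mu_n}(J_{\pi_{n+1}})$. For $x\neq z$ the number $p_n(\tau x)$ is therefore either $0$ or $p_{n+1}(x)$. Also $p_{n+1}(z)=1$. It follows that
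$$0\leq P_0\leq P_1\leq\cdots\leq1.$$

Suppose that $P_0>0$. Choose $y_n$ with $p_{n+1}(y_n)\leq P_{n+1}+2^{-n}$, and let
$$c_n=\frac{P_n}{P_{n+1}+2^{-n}}.$$
These numbers are positive and tend to $1$. Take $x$ from (P). If $\mu_n(\sigma^nx)=1$ for some $n$, then
$$p_n(\sigma^nx)=\beta_n\min_{y\in Y_n}p_{n+1}(y)\leq\beta_n(P_{n+1}+2^{-n})<P_n,$$
which is impossible. So $\mu_n(\sigma^nx)=0$ for all $n$. But then $(T_{\mu_0}\cdots T_{\mu_{N-1}})(0)(x)=0$ for all $N$, so $p_0(x)=0$, contradicting $P_0>0$. This proves (19).

Finally, if $\kappa=\mathfrak c$, use in place of (21) all sequences $((\beta_n,\{y_n\}))$ with $y_n\in S_\xi$ and with $\beta_n\to1$ of the prescribed form. There are at most $\mathfrak c$ of them. Property (P) still holds, with the same choice of $\beta_n$, and the rest of the proof is unchanged. Q.E.D.

When the sets $Y_n$ are single points, (20) is of the form (7). It becomes a problem of the form (1) if we add a cost-free absorbing state, entered with probability $1-\beta_0$ under control $1$ and with probability $1$ from $z$.

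**The critical cardinality.** For a cardinal $\kappa$ consider the following two statements.

$\mathrm E(\kappa)$: Every problem with $|S|\leq\kappa$ that satisfies D, D.1, D.2 with $\alpha=1$, and D.3 has an $\varepsilon$-optimal policy for every $\varepsilon>0$.

$\mathrm O(\kappa)$: Every problem (7) with $|S|\leq\kappa$ and real-valued $J^*$ has, for every $\varepsilon\in(0,1)$, a stationary policy with $J_\mu\leq(1-\varepsilon)J^*$.

Part (b) below uses Jensen's covering theorem [9, Chap. 18]. It states that if $0^\#$ does not exist, then every uncountable set of ordinals is contained in a constructible set of the same cardinality. The existence of $0^\#$ is a large cardinal hypothesis.

PROPOSITION 4. (a) *For each $n=1,2,\cdots$, the statement $\mathrm E(\aleph_n)$ holds if and only if $\aleph_n<\mathfrak d$.*

(b) *The least cardinal $\kappa_0$ for which $\mathrm E(\kappa_0)$ fails satisfies $\mathfrak d\leq\kappa_0\leq\mathfrak c$. It equals $\mathfrak d$ if $\mathfrak d<\aleph_\omega$, if $\mathfrak d=\mathfrak c$, or if $0^\#$ does not exist.*

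(c) *If* ZFC *is consistent, then each of $\mathrm E(\aleph_1)$ and $\mathrm O(\aleph_1)$ is neither provable nor refutable in* ZFC.

*Proof.* (a) Apply Proposition 1 if $\aleph_n<\mathfrak d$, and Proposition 3 with $\kappa=\aleph_n$ otherwise.

(b) The bounds follow from Proposition 1 and from Proposition 3 with $\kappa=\mathfrak c$. For equality it suffices that $\mathfrak d$ have the covering property. We have already seen this in the first two cases.

In the third case we may assume $\mathfrak d>\aleph_1$. Since $\mathfrak d$ has uncountable cofinality, any countable $X\subset\mathfrak d$ is contained in an ordinal $\gamma$ with $\omega_1\leq\gamma<\mathfrak d$. By Jensen's theorem, $X\cup\omega_1$ lies in a constructible set $Y\subset\gamma$ of cardinality $\aleph_1$. The generalized continuum hypothesis holds in the constructible universe, so each $\gamma$ has at most $|\gamma|^+\leq\mathfrak d$ constructible subsets. There are thus at most $\mathfrak d$ such sets $Y$ in all. Each has a covering family of $\aleph_1$ countable subsets, and the union of these families is as required.

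(c) If $\aleph_1<\mathfrak d$, both statements hold by Proposition 1 and Corollary 2.1. If $\aleph_1=\mathfrak c$, both fail by the last part of Proposition 3. Each of these two hypotheses is consistent with ZFC. Q.E.D.

Two points are not settled by these results. We do not know whether $\kappa_0=\mathfrak d$ holds without any additional hypothesis. Also, the counterexample with fewer than $\mathfrak c$ states uses the maximum in (20), so for the linear mapping (7) alone we have shown only that the critical cardinality lies between $\mathfrak d$ and $\mathfrak c$.
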